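# A short proof that the least absolute endpoint contrast has no spurious finite local minimum

Claude

*Autonomous unpublished manuscript*

**Keywords:** Blind source separation; Independent component analysis; Endpoint; Contrast function; Discriminacy; Deflation

## Abstract

Independent sources that are bounded on at least one side can be extracted from whitened mixtures by minimizing the least absolute endpoint of a unit-variance output. Lee, Vrins and Verleysen showed that this contrast is discriminant: every local minimum of finite value yields a single source. This paper gives a self-contained proof of a few lines. The weight of one source is moved up and down, and adding the two resulting inequalities gives the equality case of the triangle inequality. The proof needs no expansion over all sources, no parametrization of the sphere and no result on range-based contrasts. It uses only the independence of the chosen source from the rest, so it also gives a conclusion when the other sources are dependent. The finiteness condition, implicit in the original statement, cannot be removed.

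## 1. Introduction

Blind source separation (BSS) seeks to recover unobserved signals from their mixtures. When the signals are independent and the mixtures are linear, the task is known as independent component analysis (ICA) [2]. Most methods optimize a contrast function by local search, so it matters whether a local optimum can still be a mixture.

Such spurious optima have been excluded for the kurtosis [4] and for the range of bounded sources [9–11]. A related convergence result holds for bounded communication signals [5]. The least absolute endpoint (LAE) was introduced in [6] to handle sources that are bounded on one side only. Its discriminacy is the main theoretical result of Lee, Vrins and Verleysen [7, Lemma 3]. Their proof expands both endpoints of the output over all sources and divides the sphere according to the signs of the weights. On each piece it then invokes a result from Vrins's thesis [9].

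The purpose of this paper is to give a simpler proof, for any number of independent sources with prewhitened mixtures. It rests on two elementary facts: upper endpoints of independent variables add, and only collinear vectors give equality in the Euclidean triangle inequality. The result concerns local minima of finite value of the exact contrast, not of its finite-sample estimator.

Section 2 sets out the model. Section 3 defines the LAE and proves the contrast and discriminacy properties. Section 4 compares the proof with earlier arguments, and Section 5 concludes.

## 2. The ICA model

Let $\mathbf s=[s_1,\dots,s_m]^{\mathrm T}$ be a vector of independent real sources with zero mean and unit variance. They need not have densities or be symmetric. The observed vector is $\mathbf x=\mathbf{As}$, where $\mathbf A$ is invertible.

### 2.1. Whitening

Whitening produces a vector $\mathbf z=\mathbf{Vx}$ with identity covariance, so that $\mathbf{VA}$ is orthogonal. A row vector $\mathbf w$ gives the output

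$$\mathbf{wz}=\mathbf{cs},\qquad \mathbf c\doteq\mathbf{wVA}.$$

The map $\mathbf w\mapsto\mathbf c$ is an isometry of the unit sphere $\mathscr S^m\doteq\{\mathbf c\in\mathbb R^m:\|\mathbf c\|=1\}$. Local and global minima can therefore be studied in terms of $\mathbf c$.

### 2.2. Contrast and discriminacy

Let $\mathbf e_1,\dots,\mathbf e_m$ be the basis row vectors. The points $\pm\mathbf e_j$ extract a source, and all other points of $\mathscr S^m$ are called *mixing*. A function on $\mathscr S^m$ is a *contrast* for source extraction if it attains its global minimum, and does so only at non-mixing points. It is *discriminant* if no mixing point is a local minimum of finite value. Local minima are not assumed to be strict.

## 3. The least absolute endpoint contrast

Let $\Omega_x$ be the support of the law of a real random variable $x$, and let

$$\theta(x)\doteq\sup\Omega_x\in\,]-\infty,+\infty]$$

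be its upper endpoint. If $x$ is centered, then $\theta(x)\geqslant0$, with equality only if $x=0$ almost surely. The LAE of a centered variable is thus

$$\vartheta(x)\doteq\min\{|\inf\Omega_x|,|\sup\Omega_x|\}=\min\{\theta(-x),\theta(x)\}.$$

We consider the criterion on the whole of $\mathbb R^m$ and write $F(\mathbf c)\doteq\vartheta(\mathbf{cs})$. For $\mathbf c\ne\mathbf0$ and $\alpha\neq0$, the definition gives

$$0<F(\mathbf c)\leqslant\theta(\mathbf{cs}),\qquad F(\alpha\mathbf c)=|\alpha|F(\mathbf c).\tag{1}$$

The only other probabilistic ingredient is the following standard fact.

**Lemma 1** (*Additivity of endpoints*). *If $u$ and $v$ are independent and $\alpha>0$, then*

$$\theta(\alpha u+v)=\alpha\theta(u)+\theta(v),$$

*where the value $+\infty$ is allowed.*

**Proof.** The right-hand side bounds $\alpha u+v$ from above almost surely. Conversely, for all real $a<\theta(u)$ and $b<\theta(v)$,

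$$\mathrm P(\alpha u+v>\alpha a+b)\geqslant\mathrm P(u>a)\,\mathrm P(v>b)>0.\qquad\square$$

The contrast property follows by essentially the computation of [7, Corollary 1], arranged here to show that every source gives a local minimum as well. It is included for completeness and is not used in the proof of discriminacy.

**Corollary 1** (*Contrast property*). *Assume that $\vartheta_j\doteq\vartheta(s_j)$ is finite for all $j$. Then each $\pm\mathbf e_k$ is a strict local minimum point of $F$ on $\mathscr S^m$. The global minimum points are the $\pm\mathbf e_k$ for which $\vartheta_k$ is smallest.*

**Proof.** Lemma 1 gives $\theta(\pm\mathbf{cs})=\sum_j\theta(\pm c_js_j)\geqslant\sum_j|c_j|\vartheta_j$. Hence, if a unit vector $\mathbf c\neq\pm\mathbf e_k$ satisfies $|c_j|<\vartheta_j/\vartheta_k$ for all $j\ne k$, then

$$F(\mathbf c)\geqslant\sum_j|c_j|\vartheta_j>\vartheta_k\sum_jc_j^2=F(\pm\mathbf e_k).$$

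The condition on the $c_j$ holds near $\pm\mathbf e_k$. If $\vartheta_k$ is smallest, it also holds at every mixing point, since there all $|c_j|<1$. □

### 3.1. Discriminacy

The next statement is Lemma 3 of [7]. The case $m=2$ is Lemma 2 of that paper.

**Theorem 1** (*Discriminacy of the LAE*). *In the model of Section 2, let $\mathbf c$ be a local minimum point of $F$ on $\mathscr S^m$ with $\lambda\doteq F(\mathbf c)<\infty$. Then $\mathbf c=\pm\mathbf e_j$ for some $j$.*

**Proof.** Replacing $\mathbf c$ with $-\mathbf c$ if necessary, assume that $\lambda=\theta(\mathbf{cs})$. Choose $j$ with $c_j\ne0$, and put $\mathbf d=c_j\mathbf e_j$, $u=c_js_j$ and $v=\mathbf{cs}-u$. By Lemma 1, $\theta(u)+\theta(v)=\lambda$, so both terms are finite.

For small $t>0$, the normalized versions of $\mathbf c\pm t\mathbf d$ are close to $\mathbf c$. Local minimality, (1) and Lemma 1 therefore give

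$$\lambda\|\mathbf c\pm t\mathbf d\|\;\leqslant\;F(\mathbf c\pm t\mathbf d)\;\leqslant\;\theta\big((1\pm t)u+v\big)\;=\;\lambda\pm t\,\theta(u).\tag{2}$$

Add these two inequalities and divide by $\lambda>0$:

$$\|\mathbf c+t\mathbf d\|+\|\mathbf c-t\mathbf d\|\;\leqslant\;2\;=\;\|(\mathbf c+t\mathbf d)+(\mathbf c-t\mathbf d)\|.$$

Equality thus holds in the triangle inequality, so $\mathbf c+t\mathbf d$ and $\mathbf c-t\mathbf d$ are collinear. Hence $\mathbf c$ is a multiple of $\mathbf d$, that is, $\mathbf c=\pm\mathbf e_j$. □

The two competitors in (2) have the same signs and the same zero entries as $\mathbf c$. The proof therefore also excludes mixing minima of finite value relative to a fixed sign pattern, which is the sharper form obtained within the proof in [7].

**Corollary 2** (*Deflation*). *Assume that every source has a finite LAE. For $i=1,\dots,m$, choose a local minimum point $\mathbf w_i$ of $\vartheta(\mathbf{wz})$, of finite value, among the unit vectors orthogonal to $\mathbf w_1,\dots,\mathbf w_{i-1}$. Such a choice is always possible, and the outputs $\mathbf w_i\mathbf z$ are the sources up to order and sign.*

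**Proof.** Suppose that the first $i-1$ outputs are distinct sources, up to sign. The orthogonality constraints then say that $\mathbf c$ gives zero weight to these sources. Step $i$ is thus the original problem for the remaining sources. It has a finite minimum by Corollary 1, and Theorem 1 shows that any admissible choice extracts one of them. □

### 3.2. Infinite values

It is noted in [7] that a mixture may have an infinite LAE, but finiteness is left implicit in the discriminacy statement. The condition is necessary.

By Lemma 1, $F(\mathbf c)=\infty$ if and only if some term $c_is_i$ is unbounded above and some term $c_ks_k$ is unbounded below. This persists under small changes of $\mathbf c$. Every such point therefore lies inside a plateau of height $+\infty$ and is formally a non-strict local minimum. When the sources have finite LAE, every such point is also mixing. An example is $\mathbf c=[1,-1]/\sqrt2$ with two centered exponential sources.

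Under the assumptions of [7], the condition in Theorem 1 thus removes exactly the points at which the unqualified statement would be false. It holds automatically if all sources are bounded on both sides, or if the local minimum is strict.

## 4. Comparison with earlier arguments

### 4.1. Arguments based on a separable formula

The proof in [7] starts from the formula

$$\theta(\mathbf{cs})=\sum_{j:\,c_j\ne0}|c_j|\,\theta\big(\operatorname{sign}(c_j)s_j\big)\tag{3}$$

and its counterpart for the lower endpoint. Once the sign pattern is fixed, both have the same form as the range. The absence of mixing local minima for such functions is then quoted from [9].

The range arguments of [9,10], summarized here from memory, are the closest predecessors of the present proof. In [10], one weight is changed and a second is adjusted to restore the unit norm. This requires solving a quadratic equation, after which one of two opposite moves is shown to improve the contrast. Alternatively, one can prove concavity along great circles, as [7] does for two sources. The idea of comparing two opposite moves comes from this earlier work.

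The shortest general argument known to us is the hidden convexity method of Belkin, Rademacher and Voss [1,8]. Although it is not stated for the LAE, it can be adapted to it. One derives (3), restricts to a sign pattern to discard infinite coefficients, and maps that part of the sphere to a simplex by $p_j=c_j^2$. The endpoint becomes strictly concave, and the extreme-point principle applies. This route is already brief, so the saving over it is smaller than the saving over [7,9].

All these arguments keep the perturbed vector on the sphere, where the endpoint is a nonlinear function of the parameters. In (2) the vector moves along a coordinate line instead, and homogeneity accounts for the constraint. The endpoint is then affine in $t$, and its variation cancels in the sum. Formula (3), the restriction to a sign pattern, the change of variables and the concavity check are all unnecessary.

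### 4.2. A single independent source

The proof of Theorem 1 never looks inside the remainder $v$. It therefore applies to situations in which (3) is false. That support-based criteria tolerate some dependence is known for bounded sources [3,10]. In the following version, the remaining sources need not be independent of each other or have a product support.

**Corollary 3** (*One independent source*). *Let $\mathbf s$ be centered, with a finite nonsingular covariance matrix $\boldsymbol\Sigma$. Assume only that one source $s_j$ is independent of the vector of the others. If $\mathbf c$ is a local minimum point of finite value of $F$ subject to $\operatorname{Var}(\mathbf{cs})=1$, then either $c_j=0$ or $\mathbf c$ is a multiple of $\mathbf e_j$.*

**Proof.** If $c_j\ne0$, repeat the proof of Theorem 1 with this index $j$ and the norm $\|\mathbf c\|\doteq(\mathbf c\boldsymbol\Sigma\mathbf c^{\mathrm T})^{1/2}$. This norm comes from an inner product, so equality in its triangle inequality again forces collinearity. □

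For instance, let $(s_2,s_3)$ be uniform on the centered disk of radius 2. Let $s_1$ be independent of this pair, with zero mean, unit variance and finite LAE. Then $\boldsymbol\Sigma=\mathbf I$ and

$$F(\mathbf c)=|c_1|\,\vartheta(s_1)+2\sqrt{c_2^2+c_3^2}.$$

Formula (3) fails here, but Corollary 3 applies with $j=1$. Both of its alternatives occur, since $\pm\mathbf e_1$ and all unit vectors with $c_1=0$ are local minimum points.

## 5. Conclusion

For independent sources and whitened mixtures, every local minimum of finite value of the LAE on the unit sphere extracts one source. This follows in any dimension from the additivity of endpoints and the triangle inequality. The same argument shows that a source independent of the rest is either absent from such a minimum or alone in it.
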